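# Mixed Linear Regression with Many Components: The Sample Exponent of Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact recovery in noiseless mixed linear regression (MLR) with $K$ components and standard Gaussian covariates in $\mathbb R^d$. For every fixed integer $m\ge1$, we give a polynomial-time algorithm that recovers all regressors from $K^{1+o(1)}(d^m+K^{1+1/m})/p_{\min}$ samples, up to logarithmic factors, where $p_{\min}$ is the smallest mixing weight. The regressors need not be linearly independent. For balanced weights and $d=K^\gamma$, the best $m$ gives $K^{\alpha(\gamma)+o(1)}$ samples, where $\alpha$ is piecewise linear with infinitely many plateaus. For example, $\alpha=4$ throughout $K\le d\le K^2$, and $\alpha\to3$ as $\gamma\to0$. We also prove a lower bound for low-degree statistics with the same exponent for every $\gamma>0$. The algorithm rests on a robust bound for the growth of spaces of tensors, which we derive from strong subadditivity of entropy.

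## 1 Introduction

In MLR, each response is a linear measurement of one of $K$ hidden vectors, and the learner is not told which. The model describes regression in a heterogeneous population and contains real phase retrieval as a special case. With balanced weights, roughly $Kd$ samples determine the vectors. The question is how many samples an efficient algorithm needs.

Zhong, Jain and Dhillon [24, Theorem 4] showed that $O(d(K\log d)^{2K+3})$ samples and nearly linear time suffice, under a conditioning assumption on the regressors. Later work lowered the dependence on $K$, and Cao, Qi and Wang [5] recently obtained exact recovery with $\mathrm{poly}(d,K,1/p_{\min})$ samples and time for arbitrary regressors. Their polynomial is large and unspecified, which leaves the correct exponent open.

We give an explicit exponent and a matching low-degree lower bound. Call the weights *balanced* if $p_{\min}\ge K^{-1-o(1)}$. For $d=K^\gamma$ the number of samples is $K^{\alpha(\gamma)+o(1)}$, where

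$$\alpha(\gamma)=2+\max\Big\{m\gamma,\;1+\frac1m\Big\},\qquad m=\lceil1/\gamma\rceil. \tag{1}$$

The first regimes are as follows.

| Dimension | Samples, up to $K^{o(1)}$ |
|---|---|
| $d\ge K^2$ | $K^2d$ |
| $K\le d\le K^2$ | $K^4$ |
| $K^{3/4}\le d\le K$ | $K^2d^2$ |
| $K^{1/2}\le d\le K^{3/4}$ | $K^{7/2}$ |
| $K^{4/9}\le d\le K^{1/2}$ | $K^2d^3$ |
| $K^{1/3}\le d\le K^{4/9}$ | $K^{10/3}$ |

Like other implicit moment methods, our algorithm maintains a $K$-dimensional subspace close to the $n$-th tensor powers of the regressors, and increases $n$. Locating such a subspace inside a known space of dimension $h$ costs about $K^2h$ samples, so the largest space searched determines the cost. The usual choice has $h=Kd$. However, an $(n+1)$-th power is close to the old subspace *whichever* factor is omitted. We show that imposing all these constraints, even approximately, leaves only $O(K^{1+1/n})$ dimensions. We can therefore pay $d^m$ once, at order $m$, and $O(K^{1+1/m})$ at every later step.

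**Lower bound:** For $K$ random regressors in dimension slightly below $K^{1/n}$, the moments of order at most $2n$ are easy to estimate, but the contribution of any one regressor is masked by the others. The higher moments are masked by sampling error. We turn this into a proof by imitating an extra component with signed perturbations of the other components and of their samples.

The paper has two main results.

**(1) Exact recovery (Theorem 4).** Arbitrary regressors are recovered exactly in polynomial time from $K^{1+o(1)}(d^m+K^{1+1/m})/p_{\min}$ samples, times the cube of a logarithm. For $m=1$ and constant $K$, the nearly linear running time of [24] is retained.

**(2) Matching lower bound (Theorem 5, Corollary 1).** Below the exponent (1), no statistic of degree $K^{o(1)}$ separates two distributions over MLR instances that exact recovery would distinguish.

## 2 Related Work

**Mixed Linear Regression:**
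Yi, Caramanis and Sanghavi [22] obtained a sample bound nearly linear in $d$ and polynomial in $K$, which also depends on the smallest nonzero singular value of a moment matrix. Li and Liang [14] removed such conditions at a cost exponential in $K^2$. The dependence on $K$ became subexponential in [6], quasi-polynomial in [8] and polynomial in [5]. The term $K^2d$ is the familiar cost of estimating the span of the regressors [12]. Our main contribution concerns the other regimes of (1). The results of [5] remain stronger in two respects: they do not depend on the separation, which enters our bound logarithmically, and they cover density estimation with noise.

**Implicit Moment Methods:**
Tracking low-dimensional spaces of high-order tensors is due to Liu and Li [16] and Diakonikolas and Kane [9]. From [5] we take the Gaussian weight on the residual, the additive accounting of losses, the halve-and-prune loop (see also [8]), and a Cauchy–Schwarz argument for sampling from a tensor with small overlap. Their decoder uses polynomial order, while ours needs only logarithmic order. Related decoders for ReLU networks appear in [7, 23], and [23] also evaluates Hermite tensors with complex Gaussians. The distinguishing power of random measurements is known in quantum information [1]. Cosines of residuals were used in [6], and removal of recovered components in [14].

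Theorem 1 is a robust relative of Macaulay's bound on Hilbert functions [17], and its proof uses the entropy form of the quantum Loomis–Whitney inequality [3]. A related dimension count underlies the covers of [8].

**Low-Degree Lower Bounds:**
The closest work is Wein's bound for overcomplete tensor decomposition [21], which also singles out one larger component. We measure degree sample by sample as in [4], build a dual certificate in the latent variables as in [18], and use spherical harmonics as in [11].

## 3 Mixed Linear Regression with Many Components

The samples are independent copies of

$$z\sim\text{multinomial}(\boldsymbol p),\qquad x\sim\mathcal N(0,I_d),\qquad y=x^Tw^*_z, \tag{2}$$

where $z$ is hidden and independent of $x$. The algorithm is given $K$ and positive numbers $p_{\min}$ and $\Delta\le R$ such that $p_k\ge p_{\min}$, $\|w_k^*\|\le R$, and $\|w_j^*-w_k^*\|\ge\Delta$ for $j\ne k$. We count operations on real numbers, allowing elementary functions, Gaussian and uniform draws, and eigendecompositions at cubic cost.

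**Notation.** Tensors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_j$ is the $j$-th singular value. The orthogonal projector onto $V$ is $P_V$, and $H=\mathbb R^{d+1}$ has coordinates $0,\dots,d$. Component $k$ is *heavy* if $p_k\ge1/(2K)$. The constant $C$ is absolute and $C_m$ depends only on $m$; both may change between occurrences. Fix an integer $m\ge1$ and put

$$\lambda=\log\log(16K),\qquad \Xi=e^{C_m\lambda^2}=K^{o(1)},\qquad \mathcal D=d^m+K^{1+1/m}.$$

The algorithm uses $\eta=e^{-A\lambda^2}$, where $A$ is a sufficiently large constant depending on $m$, together with $D=\lceil K/\eta^2\rceil$ and $\theta=2^{-14}$. The final order $s$ is the least power of two that is at least $30\theta^{-2}\log(4D)$. Note that $D\le C_mK^2$.

### 3.1 Robust Prolongation

Let $E$ be a subspace, of dimension at most $D$, of some Euclidean space, and let $V\subseteq E^{\otimes n}$. On $E^{\otimes(n+1)}$, let $P_i$ act as the identity on factor $i$ and as $P_V$ on the other factors, taken in order. Define $\mathrm{Prolong}(V)$ as the span of the eigenvectors of $\sum_{i=1}^{n+1}(I-P_i)$ with eigenvalue at most $1/\log(eD)$.

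**Theorem 1 (Robust Prolongation).** *If $n\ge1$ and $\dim V\le K$, then*

$$\dim\mathrm{Prolong}(V)\le11K^{1+1/n}.$$

*Moreover, every unit vector $v$ of the ambient space satisfies*

$$\mathrm{dist}\big(v^{\otimes(n+1)},\mathrm{Prolong}(V)\big)^2\le(n+1)\log(eD)\,\mathrm{dist}(v^{\otimes n},V)^2.$$

The example $V=U^{\otimes n}$ shows that the exponent $1+1/n$ is sharp. The proof, in Appendix A.2, compares the entropy of the uniform state on $\mathrm{Prolong}(V)$ with the entropies of its marginals.

### 3.2 Lifting via Implicit Tensors

Fix a center $c\in\mathbb R^d$ and a radius $r>0$. For each sample, draw $x_0\sim\mathcal N(0,1)$ and set $\tilde x=(x_0,x)$ and $\tilde y=x_0+(y-c^Tx)/r$. In component $k$,

$$\tilde y=a_k^T\tilde x,\qquad a_k=\big(1,(w_k^*-c)/r\big).$$

Let $u_k=a_k/\|a_k\|$. A *target* is a heavy component with $\|w_k^*-c\|\le r$. For $V\subseteq H^{\otimes n}$, let $\mathrm{err}(V)$ be the maximum of $\mathrm{dist}(u_k^{\otimes n},V)$ over the targets, or zero if there are none. We need two more operations.

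**Refine.** The input is a subspace $\mathcal S\subseteq H^{\otimes n}$ with orthonormal basis $T_1,\dots,T_h$. For complex $\zeta$, let $v(\zeta)=(\langle T_j,\zeta^{\otimes n}\rangle)_{j\le h}$, with no conjugation. For each sample of a fresh batch, draw independent standard Gaussians $g_l\in H$ and form

$$X=\frac{(-1)^n\sqrt n\,e^{-n\tilde y^2/2}}{(2n-1)!!}\cdot\frac1{4^n}\sum_{l=1}^{4^n}\mathrm{Re}\big[v(\tilde x+\mathrm ig_l)\,v(\tilde x+\mathrm ig_l)^T\big]. \tag{3}$$

Put $\beta=\eta^2/(60K)$, and let $\hat B$ be the batch average of $X\,\mathbf 1\{\|X\|_F\le4n^2h/\beta\}$. Return the span of the top $K$ singular vectors of $\hat B$, viewed inside $\mathcal S$. If $h\le K$, return $\mathcal S$.

**Compress.** The input is $V\subseteq F^{\otimes m}$ with $\dim V\le K$. Let $\rho$ be the partial trace of $P_V$ onto the first factor, and let $E\subseteq F$ be the span of its eigenvectors with eigenvalue above $\eta^2$. Return $E$ and $P_E^{\otimes m}V$.

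---

**Algorithm 1** Lift

**Input:** center $c$, radius $r$. **Output:** a subspace $E_s\subseteq H^{\otimes s}$.

1. Set $V\leftarrow\mathrm{Refine}(H^{\otimes m})$ and $(E_1,V)\leftarrow\mathrm{Compress}(V)$.
2. For $\ell=1,2,4,\dots,s/2$:
   - For $n=m,\dots,2m-1$, regard $V\subseteq E_\ell^{\otimes n}$ and set $V\leftarrow\mathrm{Refine}(\mathrm{Prolong}(V))$.
   - Regard $V\subseteq(E_\ell\otimes E_\ell)^{\otimes m}$ and set $(E_{2\ell},V)\leftarrow\mathrm{Compress}(V)$.

---

**Theorem 2 (Lifting).** *Given $\Xi K^2\mathcal D\log(2d/\delta)$ samples, Algorithm 1 returns a subspace with $\dim E_s\le D$, and with probability at least $1-\delta$ it satisfies $\mathrm{err}(E_s)\le1/2$.*

Each prolongation enlarges the error. Because the order doubles in each pass, there are only $O_m(\lambda)$ prolongations, and the total loss is $K^{o(1)}$. The proof is in Appendix A.3.

### 3.3 Global Convergence Algorithm

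We extract vectors from a unit tensor $T\in H^{\otimes s}$ as follows.

**Decode.** Set $T^{(1)}=T$. For $t=1,\dots,s$, let $\rho_t$ be the partial trace onto the first factor of the projector onto the line spanned by $T^{(t)}$. Output a top unit eigenvector of $\rho_t$. Draw $g_t$ with density $g^T\rho_tg$ relative to $\mathcal N(0,I)$, and obtain $T^{(t+1)}$ by contracting the first factor of $T^{(t)}$ with $g_t$.

---

**Algorithm 2** Halve

**Input:** a list $\mathcal C$ of at most $K$ centers, radius $r$. **Output:** a new list.

1. Run Algorithm 1 for every $c\in\mathcal C$, using the same samples for all centers.
2. For each $c$ and each tensor in the orthonormal basis of its $E_s$, run Decode $\lceil4D\log(4K/\delta)\rceil$ times. Each output $\hat u$ with $\hat u_0\ne0$ gives a candidate $c+r\hat u_{1:d}/\hat u_0$.
3. Let $\tau=16\sqrt{\log(8K)}/r$. Keep a candidate $w$ if the mean of $\cos(\tau(y-x^Tw))$ over a fresh batch is at least $3(8K)^{-3/2}$.
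4. Return a maximal set of kept candidates with pairwise distances greater than $r/4$.

---

**Theorem 3 (Halving).** *Suppose every heavy regressor is within $r$ of $\mathcal C$. Given $\Xi K^2\mathcal D\log(2d/\delta)$ fresh samples, with probability at least $1-\delta$, the points returned by Algorithm 2 lie within $r/8$ of distinct regressors, and every heavy regressor is within $r/2$ of a returned point.*

Repeated halving locates the heavy components. We then remove their samples and continue. Put $\xi=\delta/(8NK)$, and say that $w$ *matches* $(x,y)$ if $|y-x^Tw|\le\xi\Delta$.

---

**Algorithm 3** Exact Recovery

**Input:** $N$ samples. **Output:** $K$ regressors.

1. Set $\mathcal W\leftarrow\emptyset$.
2. While $K':=K-|\mathcal W|>0$, perform a *phase*:
   - Take a fresh batch and delete the samples matched by a member of $\mathcal W$.
   - Start from $\mathcal C=\{0\}$. For $r=R,R/2,\dots$, ending with the first $r\le\xi^2\Delta$, update $\mathcal C$ by Algorithm 2, with $K'$ in place of $K$ and unused samples from the batch.
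   - Add $\mathcal C$ to $\mathcal W$.
3. Take a final batch. For each $w\in\mathcal W$, output the least-squares fit to the samples it matches.

The algorithm stops if it runs out of samples.

---

**Theorem 4 (Global Convergence Guarantee).** *Fix $m\ge1$, let $\delta\in(0,1)$, and put $\Lambda=\log\frac{4dR}{\Delta p_{\min}\delta}$. From*

$$N=\Xi\cdot\frac{K}{p_{\min}}\big(d^m+K^{1+1/m}\big)\Lambda^3$$

*samples of (2), Algorithm 3 outputs $\{w_1^*,\dots,w_K^*\}$ exactly with probability at least $1-\delta$, in time $C_mN\Lambda(dK)^{O(m)}$.*

*For $m=1$ and any $\epsilon\in(0,1)$, the same samples give every regressor to within $\epsilon\Delta$ in time $O\big(Nd\,(K^{O(1)}\Lambda+\log(1/\epsilon))\big)$.*

Appendix B proves Theorems 3 and 4. Compared with [24, Theorem 4], the conditioning assumption is gone, the power of $\log d$ no longer grows with $K$, and the dependence on $K$ is an explicit polynomial. The absolute constant in the exponent of the running time is very large. The algorithm is not intended for practical use, and we report no experiments.

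## 4 Low-Degree Lower Bound

Fix integers $d_0\le d$ and $2\le L\le d_0/8$, and a number $M>0$. A *group* is generated in three steps:

- Draw $b$ uniformly from the unit sphere of the first $d_0$ coordinates.
- Draw $\omega$ uniformly from $[L^{-2},1]$.
- Draw $\mathrm{Poisson}(\omega M)$ samples $(x,\pm b^Tx)$, with independent $x\sim\mathcal N(0,I_d)$ and independent fair signs.

Under $\mathbb Q$, the data set $Z$ is the unlabeled union of $\mathrm{Poisson}(K/4)$ independent groups. Under $\mathbb P$, it contains one further independent group, which has $\omega=2$. Given the parameters and the number of samples, both are instances of (2). Once the regressors are known, counting their samples reveals whether the large group is present.

A *statistic of degree $L$* is a function

$$f(Z)=\sum_{Y\subseteq Z,\ |Y|\le L}\phi_{|Y|}(Y),$$

where the kernels $\phi_j$ are symmetric, continuous and of polynomial growth. This includes every polynomial of degree $L$ in empirical sums $\sum_i\phi(x_i,y_i)$, and in particular in unnormalized empirical moments of any order.

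**Theorem 5.** *For every integer $n\ge0$ and every statistic $f$ of degree $L$,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(e^\vartheta-1)\,\mathrm{Var}_{\mathbb Q}f,\qquad \vartheta=C_nL^{n+6}\Big(\frac{d_0^n}{K}+\frac{M}{Kd_0^{n+1}}\Big).$$

The data set has $\Theta(KM)$ samples. The theorem therefore applies up to about $K^2d_0^{n+1}$ samples whenever $d_0^n\ll K$.

**Corollary 1 (The Sample Exponent).** *Fix $\gamma>0$, let $d=\lceil K^\gamma\rceil$, and let $K\to\infty$. Consider balanced instances with at most $K$ components and $\log(R/\Delta)\le K^{o(1)}$.*

*(a) They can be recovered exactly, with probability $1-o(1)$, in polynomial time from $K^{\alpha(\gamma)+o(1)}$ samples.*

*(b) Fix $\epsilon\in(0,1)$ and let $2\le L\le K^{o(1)}$. There are $d_0$ and $M$ for which, with probability $1-o(1)$, both $\mathbb P$ and $\mathbb Q$ produce such instances with at least $K^{\alpha(\gamma)-\epsilon}$ samples, and exact recovery distinguishes them. Nevertheless, uniformly over statistics of degree $L$,*

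$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

**Remark.** Part (b) is unconditional for the stated class of statistics. For general polynomial-time algorithms it is only evidence, since lattice methods beat low-degree predictions in some noiseless problems [19]. The hard instances have weights that vary by a factor $O(L^2)$, and we do not prove the bound for exactly equal weights. The proofs are in Appendix C.

# Appendix

## A Proofs of Prolongation and Lifting

### A.1 Some Lemmata

The lemmata below are proved in Section A.4. A *state* is a positive semidefinite matrix $\sigma$ of trace one, and its entropy is $S(\sigma)=-\mathrm{tr}(\sigma\log\sigma)$.

**Lemma 1 (Han's inequality for states; see [3]).** *Let $\sigma$ be a state on $E^{\otimes(n+1)}$, and let $\sigma_{-i}$ be obtained by tracing out factor $i$. Then $nS(\sigma)\le\sum_iS(\sigma_{-i})$.*

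**Lemma 2 (Moment statistic).** *The matrix (3) has mean $B=\sum_kq_kv(u_k)v(u_k)^T$, where all $q_k\ge0$, and $q_k\ge1/(10K)$ for every target. For every real matrix $W$, $\mathbb E\langle W,X\rangle^2\le4n^2\|W\|_F^2$.*

**Lemma 3 (Refine).** *Given $Cn^2K^2h\eta^{-4}\log(2h/\delta)$ samples, with probability at least $1-\delta$ the output $V$ of Refine satisfies $\mathrm{err}(V)\le\mathrm{err}(\mathcal S)+\eta$. The same holds for every $V\subseteq\mathcal S$ with $\|(I-P_V)\hat B\|\le2\sigma_{K+1}(\hat B)$.*

**Lemma 4 (Compress).** *The output $(E,V')$ of $\mathrm{Compress}(V)$ satisfies $\dim E\le D$, $\dim V'\le K$ and*

$$\mathrm{err}(E)\le\mathrm{err}(V)+\eta,\qquad \mathrm{err}(V')\le\mathrm{err}(V)+\sqrt m\,\mathrm{err}(E).$$

### A.2 Proof of Theorem 1

Write $\mathcal S=\mathrm{Prolong}(V)$.

**Dimension.** We may assume $\mathcal S\ne0$. Let $\sigma=P_{\mathcal S}/\dim\mathcal S$ and

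$$\epsilon_i=\mathrm{tr}\,\sigma(I-P_i)=\mathrm{tr}\,\sigma_{-i}(I-P_V).$$

The definition of $\mathcal S$ gives $\sum_i\epsilon_i\le1/\log(eD)$. On $E^{\otimes n}$, the matrix $W=P_V/(2K)+(I-P_V)/(2D^n)$ is positive definite and has trace at most one. By nonnegativity of relative entropy,

$$S(\sigma_{-i})\le-\mathrm{tr}(\sigma_{-i}\log W)\le\log(2K)+\epsilon_i\,n\log D.$$

Lemma 1 now gives $\log\dim\mathcal S=S(\sigma)\le\frac{n+1}{n}\log(2K)+1$. Hence $\dim\mathcal S\le4eK^{1+1/n}\le11K^{1+1/n}$.

**Distance.** Let $\bar v=P_Ev$. By orthogonality,

$$\mathrm{dist}(v^{\otimes n},V)^2=1-\|\bar v\|^{2n}+\mathrm{dist}(\bar v^{\otimes n},V)^2,$$

and the same identity holds for $n+1$ and $\mathcal S$. We have $1-\|\bar v\|^{2n+2}\le2(1-\|\bar v\|^{2n})$. On $E^{\otimes(n+1)}$ we also have $I-P_{\mathcal S}\preceq\log(eD)\sum_i(I-P_i)$, so

$$\mathrm{dist}(\bar v^{\otimes(n+1)},\mathcal S)^2\le(n+1)\log(eD)\,\mathrm{dist}(\bar v^{\otimes n},V)^2.$$

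Adding the two bounds proves the claim, since $(n+1)\log(eD)\ge2$. ∎

### A.3 Proof of Theorem 2

Suppose every call to Refine succeeds in the sense of Lemma 3. Follow the quantity $\mathrm{err}(\cdot)+\eta$ for the current subspace. It equals $\eta$ for the initial space $H^{\otimes m}$. By Theorem 1 and Lemmata 3 and 4, each operation multiplies it by at most $\Gamma=2\sqrt{m\log(eD)}$. There are $2+(2m+1)\log_2s$ operations, so

$$\mathrm{err}(E_s)\le\eta\,\Gamma^{2+(2m+1)\log_2s}.$$

For $A\ge1$ we have $\log(eD)\le CAe^\lambda$. Thus $\log\Gamma$ and $\log s$ are at most $C_m(\lambda+\log A)$, with $C_m$ independent of $A$. Since $\lambda\ge1$,

$$\mathrm{err}(E_s)\le\exp\big(-A\lambda^2+C_m\lambda^2(1+\log A)^2\big),$$

which is at most $1/2$ for large $A$.

There are $1+m\log_2s$ calls to Refine, each at order at most $ms$. The first searches a space of dimension $(d+1)^m$. By Theorem 1, every other call searches a space of dimension at most $11K^{1+1/m}$. Each batch is independent of the space it is used on. Lemma 3 and a union bound give the stated sample size, because all powers of $s$, $1/\eta$ and $\log(2K)$ are absorbed in $\Xi$. ∎

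### A.4 Proofs of the Lemmata

**Proof of Lemma 1.** Write $S(J)$ for the entropy of the marginal on a set $J$ of factors. Strong subadditivity [15] states that $S(J\cup J')+S(J\cap J')\le S(J)+S(J')$. Taking $J=\{1,\dots,i\}$ and $J'$ the complement of $\{i\}$ gives

$$S(\sigma)-S(\sigma_{-i})\le S(\{1,\dots,i\})-S(\{1,\dots,i-1\}).$$

Summed over $i\le n+1$, the right side telescopes to $S(\sigma)$. ∎

**Proof of Lemma 2.** Let $\zeta=\tilde x+\mathrm ig$ and $S_k^2=\|a_k\|^2+1/n$. Condition on component $k$ and fix $t\in H$. Integrating over $g$ and then shifting the mean of $\tilde x$ gives

$$\mathbb E\big[\sqrt n\,e^{-n\tilde y^2/2}e^{t^T\zeta}\big]=\sqrt n\,\mathbb E\,e^{-n(a_k^T\tilde x+a_k^Tt)^2/2}=S_k^{-1}e^{-(a_k^Tt)^2/(2S_k^2)}.$$

Comparing terms of degree $2n$ in $t$ yields

$$\mathbb E\big[\sqrt n\,e^{-n\tilde y^2/2}\zeta^{\otimes2n}\big]=(-1)^n(2n-1)!!\,S_k^{-1}(a_k/S_k)^{\otimes2n}.$$

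This proves the formula for $B$, with $q_k=p_kS_k^{-1}(\|a_k\|/S_k)^{2n}$. A target has $1\le\|a_k\|^2\le2$, so $q_k\ge p_k/(e\sqrt3)\ge1/(10K)$.

For the second moment, let $T=\sum_{j,l}W_{jl}T_j\otimes T_l$, which has norm $\|W\|_F$. Expand in monomials:

$$\langle W,v(\zeta)v(\zeta)^T\rangle=\langle T,\zeta^{\otimes2n}\rangle=\sum_\nu c_\nu\zeta^\nu.$$

Then $\Sigma:=\sum_\nu\nu!\,c_\nu^2=(2n)!\,\|\mathrm{Sym}\,T\|^2\le(2n)!\,\|W\|_F^2$. The monomials $\zeta^\nu$ are orthogonal, with $\mathbb E|\zeta^\nu|^2=4^n\nu!$. Their conditional means given $\tilde x$ are Hermite polynomials, which are orthogonal with squared norms $\nu!$. The average of $4^n$ conditionally independent copies therefore has second absolute moment at most $\Sigma+4^{-n}4^n\Sigma=2\Sigma$. The squared weight $ne^{-n\tilde y^2}$ is at most $n$, and $(2n)!/((2n-1)!!)^2\le2n$. Multiplying these bounds gives $4n^2\|W\|_F^2$. ∎

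**Proof of Lemma 3.** Put $\kappa=4n^2$. Lemma 2 gives $\|\mathbb EX^2\|\le\kappa h$ and $\mathbb E\|X\|_F^2\le\kappa h^2$. The truncation therefore occurs with probability at most $\beta^2/\kappa$. By Cauchy–Schwarz, it changes $a^T(\mathbb EX)a$ by at most $\beta$ for every unit vector $a$.

We use the matrix Bernstein inequality [20]. For $N_0$ independent centered symmetric $h\times h$ matrices with $\|Y_i\|\le R_0$ and $\|\mathbb EY_i^2\|\le v_0$, the average has norm above $\beta$ with probability at most

$$2h\exp\big(-N_0\beta^2/(2v_0+2R_0\beta/3)\big).$$

Here $v_0=\kappa h$ and $R_0=2\kappa h/\beta$. Thus $N_0\ge4\kappa h\beta^{-2}\log(2h/\delta)$ gives $\|\hat B-B\|\le2\beta$ with probability at least $1-\delta$.

Since $B$ has rank at most $K$, we have $\sigma_{K+1}(\hat B)\le2\beta$, and so $\|(I-P_V)B\|\le6\beta$. Since $B\succeq q_kv(u_k)v(u_k)^T$, every target satisfies

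$$\|(I-P_V)v(u_k)\|^2\le60K\beta=\eta^2.$$

The claim follows because $v(u_k)$ is the coordinate vector of $P_{\mathcal S}u_k^{\otimes n}$. ∎

**Proof of Lemma 4.** The bound on $\dim E$ follows from $\mathrm{tr}\rho\le K$, and the bound on $\dim V'$ is immediate. Let $F\subseteq H^{\otimes\ell}$, and let $v=u_k^{\otimes\ell}$ for a target $k$. If $v\notin E$, let $g$ be the unit vector along $v-P_Ev$, and set $y=g\otimes v^{\otimes(m-1)}$. As $g\perp E$, we have $\|P_Vy\|^2\le g^T\rho g\le\eta^2$. Hence

$$\mathrm{dist}(v,E)=\langle y,v^{\otimes m}\rangle\le\|P_Vy\|+\mathrm{dist}(v^{\otimes m},V)\le\eta+\mathrm{err}(V).$$

Next, $P_E^{\otimes m}P_Vv^{\otimes m}$ belongs to $V'$ and is within $\mathrm{err}(V)$ of $(P_Ev)^{\otimes m}$. Finally,

$$\|v^{\otimes m}-(P_Ev)^{\otimes m}\|^2=1-\|P_Ev\|^{2m}\le m\,\mathrm{dist}(v,E)^2.\qquad∎$$

## B Proofs of Global Convergence

### B.1 The Decoding Lemma

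**Lemma 5.** *Let $T\in H^{\otimes s}$ and $u\in H$ have norm one, with $\langle T,u^{\otimes s}\rangle^2\ge3/(4D)$. With probability at least $1/(4D)$, some output of $\mathrm{Decode}(T)$ is within $2\sqrt\theta$ of $u$ or $-u$.*

The proof is in Section B.4.

### B.2 Proof of Theorem 3

**Step 1: candidates.** Apply Theorem 2 with failure probability $\delta/(4K)$ to each center. The centers are independent of the new samples, so a union bound allows them to share those samples.

Let $k$ be heavy, and let $c\in\mathcal C$ be within $r$ of $w_k^*$. Then $\|P_{E_s}u_k^{\otimes s}\|^2\ge3/4$, so some basis tensor meets the hypothesis of Lemma 5. Except with probability $\delta/(4K)$, one of the repetitions outputs $\hat u$ with $\|\hat u-u_k\|\le2\sqrt\theta=1/64$. Here we have fixed the sign of $\hat u$, which does not affect the candidate.

Put $b=(w_k^*-c)/r$. Then $\|b\|\le1$, $(u_k)_{1:d}=(u_k)_0\,b$ and $(u_k)_0\ge1/\sqrt2$. Hence $\hat u_0\ge1/2$ and

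$$\|\hat u_{1:d}/\hat u_0-b\|\le2\big\|(\hat u-u_k)_{1:d}-(\hat u-u_k)_0\,b\big\|\le4\|\hat u-u_k\|\le1/16.$$

So, with probability at least $1-\delta/2$, every heavy regressor has a candidate within $r/16$.

**Step 2: testing.** For a fixed $w$,

$$\mathbb E\cos(\tau(y-x^Tw))=\sum_kp_k(8K)^{-128\|w-w_k^*\|^2/r^2}.$$

Let $\epsilon_0=(8K)^{-3/2}$. The sum is at least $4\epsilon_0$ if $w$ is within $r/16$ of a heavy regressor. It is at most $\epsilon_0$ if $w$ is farther than $r/8$ from every regressor.

There are at most $n_c=KDs\lceil4D\log(4K/\delta)\rceil$ candidates. By Hoeffding's inequality, $CK^3\log(n_c/\delta)$ samples estimate all their means to within $\epsilon_0$, except with probability $\delta/2$. This fits the budget because $\mathcal D\ge K$. Thus the candidates found in Step 1 are kept, and every kept candidate is within $r/8$ of a regressor.

**Step 3: pruning.** Two points more than $r/4$ apart cannot both be within $r/8$ of the same regressor. By maximality, each heavy regressor is within $r/16+r/4<r/2$ of a returned point. ∎

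### B.3 Proof of Theorem 4

**Step 1: an ideal run.** First suppose that each $w\in\mathcal W$ matches exactly the samples of its nearest regressor. The samples retained in a phase are then independent draws from the mixture of the $K'$ remaining components, and Theorem 3 applies to that mixture.

If every round succeeds, the phase returns points within $\xi^2\Delta$ of distinct remaining regressors. These regressors include all the heavy ones, since $r/2+r/8<\Delta$ in the last round. The components that are not heavy carry less than half of the remaining weight. There are therefore at most $1+\log_2(1/p_{\min})=O(\Lambda)$ phases.

**Step 2: samples.** Each phase has $O(\log(R/(\xi^2\Delta)))\le C_m\Lambda$ rounds. The leading factor of $N$ enters this count only through its logarithm, so it can be chosen large enough for what follows. Divide a failure probability of $\delta/4$ equally among all rounds. A phase then needs

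$$n'=\Xi K'^2\mathcal D\Lambda^2$$

retained samples. The remaining weight is at least $K'p_{\min}$. By a Chernoff bound, a batch of $\lceil2n'/(K'p_{\min})\rceil$ samples supplies them, except with probability $e^{-n'/4}$. Summing over the phases gives the stated $N$, with a further failure probability of at most $\delta/4$.

Take a final batch of $C(d+\Lambda)/p_{\min}$ samples. Except with probability $\delta/4$, each component receives a large constant multiple of $d+\Lambda$ of them, and its Gaussian design matrix has full column rank and bounded condition number. Least squares then returns its regressor exactly.

**Step 3: the actual run.** Let $\|w-w_k^*\|\le\xi^2\Delta$, and take a sample independent of $w$. Write $G$ for a standard normal variable.

- If the sample comes from component $k$, then $w$ fails to match it with probability at most $\Pr(|G|>1/\xi)\le\xi$.
- Otherwise its residual has standard deviation at least $\Delta/2$, and $w$ matches it with probability at most $\Pr(|G|\le2\xi)\le2\xi$.

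Every batch is independent of the current $\mathcal W$. So, up to the first failure of the ideal run, the two runs differ with probability at most $2\xi NK=\delta/4$. The total failure probability is at most $\delta$.

**Step 4: running time.** Store an orthonormal basis of $E_\ell$ as the columns of $\Psi_\ell$, where $\Psi_1$ is explicit and

$$\Psi_{2\ell}=(\Psi_\ell\otimes\Psi_\ell)U_{2\ell}.$$

Only $\Psi_1$ and the matrices $U_{2\ell}$, of size at most $D^2\times D$, are written down. After line 1 of Algorithm 1, Prolong and Compress act on coordinate spaces of dimension at most $D^{2m}$.

The recursion evaluates $\Psi_\ell^T\zeta^{\otimes\ell}$, and hence $v(\zeta)$, in polynomial time. Formula (3) uses at most $4^{ms}=(4D)^{O(m)}$ evaluations per sample.

The same recursion computes $\Psi_s^T(W_1\otimes\dots\otimes W_s)\Psi_s$ for any matrices $W_j$, by $s-1$ merges along a binary tree. To obtain the entries of $\rho_t$ up to normalization, take $W_j=g_jg_j^T$ for $j<t$, a matrix unit on $E_1$ for $j=t$, and the identity for $j>t$. To draw $g_t$, choose an eigenvector of $\rho_t$ with probability equal to its eigenvalue. Along that eigenvector use a randomly signed $\chi_3$ variable, and on its orthogonal complement use a standard Gaussian.

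Each round tests at most $C_mK^{O(1)}\Lambda$ candidates. Altogether the time is $C_mN\Lambda(dK)^{O(m)}$.

**Step 5: the case $m=1$.** Here Compress simply returns $E=V$, and $\rho_t$ can be stored in the coordinates of $E_1$. All operations are then linear in $d$, except the first call to Refine and the final least squares.

In the first call to Refine, each $X$ has rank at most eight and is stored in factored form. Multiplying a vector by $\hat B$ therefore costs $O(d)$ per sample. If $K<d+1$, take $V$ to be the range of $\hat B^q\Omega$, where $q$ is odd and $\Omega$ is a Gaussian matrix with $K$ columns. By [10, Theorems 9.1 and 9.2],

$$\|(I-P_V)\hat B\|\le(1+\|\Omega_2\Omega_1^{-1}\|)^{1/q}\,\sigma_{K+1}(\hat B),$$

where $\Omega_1$ and $\Omega_2$ are the first $K$ rows and the remaining rows of $\Omega$ in a singular basis of $\hat B$. Standard Gaussian bounds give $\|\Omega_2\Omega_1^{-1}\|\le\mathrm{poly}(d/\delta')$ except with probability $\delta'$. So $q=O(\Lambda)$ meets the condition of Lemma 3 within the same failure budget.

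Finally, the least-squares problems are well conditioned. Gradient descent from the points of $\mathcal W$ reaches error $\epsilon\Delta$ in $O(1+\log(1/\epsilon))$ passes. ∎

### B.4 Proof of Lemma 5

Expectations in this proof are over independent standard Gaussians.

**One step.** We claim that every state $\rho$ with $u^T\rho u\le1-\theta$ satisfies

$$\mathbb E\big[|u^Tg|\sqrt{g^T\rho g}\big]\le1-\theta^2/30. \tag{4}$$

Let $p=(u^Tg)^2$ and $q=g^T\rho g$. Then

$$\mathbb Ep^2=3,\qquad\mathbb Epq=1+2u^T\rho u,\qquad\mathbb Ep^3=15,\qquad\mathbb Ep^2q=3+12u^T\rho u\le15.$$

By Cauchy–Schwarz,

$$2\theta\le\mathbb E[p(p-q)]\le\|p(\sqrt p+\sqrt q)\|_2\,\|\sqrt p-\sqrt q\|_2\le2\sqrt{15}\,\sqrt{2-2\mathbb E\sqrt{pq}},$$

which gives (4).

**All steps.** Write $T(g)=\langle T,g_1\otimes\dots\otimes g_s\rangle$. Since $\|T^{(t+1)}\|^2=\|T^{(t)}\|^2\,g_t^T\rho_tg_t$, the draws of Decode have joint density

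$$\prod_tg_t^T\rho_tg_t=T(g)^2$$

relative to the Gaussian measure. Let $\mathcal G$ be the event that $u^T\rho_tu>1-\theta$ for some $t$. Split the identity

$$\langle T,u^{\otimes s}\rangle=\mathbb E\Big[T(g)\prod_tu^Tg_t\Big]$$

according to $\mathcal G$. By Cauchy–Schwarz, the part on $\mathcal G$ has absolute value at most $\sqrt{\Pr_{\rm Decode}(\mathcal G)}$. The other part has absolute value at most

$$\mathbb E\prod_t\Big(\mathbf 1\{u^T\rho_tu\le1-\theta\}\,|u^Tg_t|\sqrt{g_t^T\rho_tg_t}\Big).$$

The matrix $\rho_t$ depends only on $g_1,\dots,g_{t-1}$. Integrating over $g_s,\dots,g_1$ in turn and using (4) bounds this by $e^{-\theta^2s/30}\le1/(4D)$. Therefore

$$\sqrt{\Pr\nolimits_{\rm Decode}(\mathcal G)}\ge\sqrt{\frac3{4D}}-\frac1{4D}\ge\frac1{2\sqrt D}.$$

**Rounding.** If $u^T\rho_tu>1-\theta$, then every eigenvalue of $\rho_t$ but the largest is below $\theta$. The acute angle $\varphi$ between $u$ and the top eigenvector satisfies $1-\theta<\cos^2\varphi+\theta\sin^2\varphi$. Hence $\sin^2\varphi\le2\theta$, and the distance up to sign is at most $\sqrt2\sin\varphi\le2\sqrt\theta$. ∎

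## C Proofs of the Lower Bound

### C.1 Some Lemmata

**Lemma 6 ([13, Theorem 1.1]).** *Let $\Pi$ be a Poisson process with intensity $J\pi$, where $\pi$ is a probability measure, and let $F(\Pi)$ be square integrable. Define*

$$F_j(c_1,\dots,c_j)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\mathbb EF\Big(\Pi+\sum_{i\in I}\delta_{c_i}\Big).$$

*Then $\mathrm{Var}\,F(\Pi)=\sum_{j\ge1}\frac{J^j}{j!}\|F_j\|^2_{L^2(\pi^{\otimes j})}$.*

Let $G_t$ be the Gegenbauer polynomial of degree $t$ for the unit sphere of $\mathbb R^{d_0}$, normalized by $G_t(1)=1$. Let $\mu_t\le d_0^t$ be the dimension of the space of spherical harmonics of degree $t$. For unit vectors $a,a'$ and a uniform unit vector $b$, we use the classical identities [2, Chapter 2]

$$\mathbb E\,G_t(a^Tb)G_{t'}(a'^Tb)=\mathbf 1_{t=t'}\,G_t(a^Ta')/\mu_t, \tag{5}$$

$$\mathbb E[G_t(a^Tb)\mid a'^Tb]=G_t(a^Ta')\,G_t(a'^Tb), \tag{6}$$

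$$G_t(b_1)=\mathbb E[(b_1+\mathrm ib_2)^t\mid b_1]. \tag{7}$$

For $0<\varrho<1$, the Poisson kernel $\sum_t\varrho^t\mu_tG_t(a^Tb)$ converges uniformly and is a probability density in $b$. As $\varrho\uparrow1$, it tends weakly to the point mass at $a$.

The next two lemmata are proved in Section C.4.

**Lemma 7 (Extrapolation to size zero).** *Let $\omega$ be uniform on $[L^{-2},1]$. There are polynomials $\kappa_0,\kappa_1$ with $\mathbb E\kappa_0^2\le CL^2$ and $\mathbb E\kappa_1^2\le CL^6$ such that every polynomial $p$ of degree at most $L$ satisfies*

$$\mathbb E[\kappa_0(\omega)p(\omega)]=p(0),\qquad\mathbb E[\kappa_1(\omega)p(\omega)]=p'(0).$$

**Lemma 8.** *For integers $1\le j\le L$, with both sums over even $t$,*

$$\Big\|\sum_{t\le2n}\mu_t|G_t(b_1)|\Big\|_{L^j}\le C_n(Ld_0)^n,\qquad\Big\|\sum_{t\ge2n+2}|G_t(b_1)|\Big\|_{L^j}\le C_n(L/d_0)^{n+1}.$$

### C.2 Proof of Theorem 5

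Write a group as $c=(b,\omega,Z_c)$, where $Z_c$ is its set of samples, and let $\pi$ be its law. Under $\mathbb Q$ the groups form a Poisson process with intensity $J\pi$, where $J=K/4$. Let $\mathsf P_b$ be the law of $(x,\pm b^Tx)$. For a bounded function $\nu$ on the sphere, let $\mathsf P[\nu]=\mathbb E_b[\nu(b)\mathsf P_b]$.

**Step 1: expansions.** For a finite set $Y$ of additional samples,

$$\mathbb E_{\mathbb Q}f(Z\cup Y)=\sum_{Y'\subseteq Y}\psi_{|Y'|}(Y'),$$

where $\psi_{|Y'|}(Y')$ is the expected sum of the terms of $f$ that use exactly the points $Y'$ of $Y$. The $\psi_j$ vanish for $j>L$. They are symmetric and of polynomial growth, and they are continuous by dominated convergence. Taking $Y$ to be the extra group, with uniform direction $a$, gives

$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{j=1}^L\frac{(2M)^j}{j!}\,\mathbb E_a\int\psi_j\,d\mathsf P_a^{\otimes j}. \tag{8}$$

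Regard $f$ as a square-integrable function $F$ of the process of groups. By inclusion–exclusion, the kernels in Lemma 6 are

$$F_j(c_1,\dots,c_j)=\sum_{\emptyset\ne Y_1\subseteq Z_{c_1}}\cdots\sum_{\emptyset\ne Y_j\subseteq Z_{c_j}}\psi_{|Y_1|+\dots+|Y_j|}(Y_1\cup\dots\cup Y_j). \tag{9}$$

**Step 2: splitting the extra group.** Fix $\varrho<1$ and put

$$\nu_a(b)=\sum_{t\text{ even}}\varrho^t\mu_tG_t(a^Tb).$$

Write $\nu_a=\nu_a^{\rm lo}+\nu_a^{\rm hi}$, where $\nu_a^{\rm lo}$ contains the terms with $t\le2n$. These functions are even, so the random sign in $\mathsf P_b$ may be dropped when we integrate against them.

Let $x'$ consist of the first $d_0$ coordinates of $x$. Under $\mathsf P[1]$, the direction $\hat x=x'/\|x'\|$ is uniform, and $\hat y=y/\|x'\|$ is independent of it and distributed as $b_1$. By (6), the density of $\mathsf P[\nu_a^{\rm hi}]$ relative to $\mathsf P[1]$ is the bounded function

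$$h_a(x,y)=\sum_{t\ge2n+2,\ t\text{ even}}\varrho^t\mu_tG_t(a^T\hat x)G_t(\hat y).$$

By (5), with sums over even $t$,

$$\langle\nu_a^{\rm lo},\nu_{a'}^{\rm lo}\rangle=\sum_{t\le2n}\varrho^{2t}\mu_tG_t(a^Ta'),\qquad\langle h_a,h_{a'}\rangle_{L^2(\mathsf P[1])}=\sum_{t\ge2n+2}\varrho^{2t}G_t(a^Ta'). \tag{10}$$

**Step 3: the certificate.** Define a function of one group by

$$g_a(c)=\frac{\kappa_1(\omega)}{M}\,\nu_a^{\rm lo}(b)+\frac{\kappa_0(\omega)}{\omega M}\Big(\sum_{z\in Z_c}h_a(z)-\omega M\int h_a\,d\mathsf P_b\Big).$$

We claim that, for $1\le l\le L$ and every symmetric kernel $\phi$ of polynomial growth,

$$\mathbb E_\pi\Big[g_a(c)\sum_{Y\subseteq Z_c,\ |Y|=l}\phi(Y)\Big]=\begin{cases}\int\phi\,d\mathsf P[\nu_a],&l=1,\\0,&l\ge2.\end{cases} \tag{11}$$

Given $(b,\omega)$, the set $Z_c$ is a Poisson process with intensity $\omega M\mathsf P_b$. The inner sum has conditional mean $\frac{(\omega M)^l}{l!}\int\phi\,d\mathsf P_b^{\otimes l}$. By Lemma 7, the first term of $g_a$ therefore contributes $\int\phi\,d\mathsf P[\nu_a^{\rm lo}]$ if $l=1$, and zero otherwise.

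The conditional covariance of the inner sum with $\sum_zh_a(z)$ is

$$\frac{(\omega M)^l}{(l-1)!}\int h_a(z_1)\,\phi(z_1,\dots,z_l)\,d\mathsf P_b^{\otimes l}.$$

After division by $\omega M$, this is a multiple of $\omega^{l-1}$. By Lemma 7, the second term of $g_a$ contributes zero for $l\ge2$. For $l=1$ it contributes $\int h_a\phi\,d\mathsf P[1]=\int\phi\,d\mathsf P[\nu_a^{\rm hi}]$. This proves (11).

Apply (11) to each group in (9). Only the terms in which every $Y_i$ is a singleton survive, so

$$\langle F_j,g_a^{\otimes j}\rangle=\int\psi_j\,d\mathsf P[\nu_a]^{\otimes j}. \tag{12}$$

**Step 4: the norm of the certificate.** The second term of $g_a$ has mean zero given $(b,\omega)$, so it is orthogonal to the first term of every $g_{a'}$. Hence

$$\langle g_a,g_{a'}\rangle=\frac{\mathbb E\kappa_1^2}{M^2}\langle\nu_a^{\rm lo},\nu_{a'}^{\rm lo}\rangle+\frac{\mathbb E[\kappa_0^2/\omega]}{M}\langle h_a,h_{a'}\rangle.$$

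Let $a,a'$ be independent and uniform, so that $a^Ta'$ is distributed as $b_1$. By (10) and Lemmata 7 and 8, for $j\le L$,

$$\Big\|\frac{4M^2}{J}\langle g_a,g_{a'}\rangle\Big\|_{L^j}\le\frac{C_n}{K}\Big(L^6(Ld_0)^n+ML^4(L/d_0)^{n+1}\Big)\le\vartheta.$$

Since $\|\mathbb E_ag_a^{\otimes j}\|^2=\mathbb E_{a,a'}\langle g_a,g_{a'}\rangle^j$, Cauchy–Schwarz and Lemma 6 give

$$\Big(\sum_{j=1}^L\frac{(2M)^j}{j!}\langle F_j,\mathbb E_ag_a^{\otimes j}\rangle\Big)^2\le\mathrm{Var}_{\mathbb Q}f\cdot\sum_{j=1}^L\frac{\vartheta^j}{j!}\le(e^\vartheta-1)\,\mathrm{Var}_{\mathbb Q}f. \tag{13}$$

**Step 5: the limit.** The map $(b^{(1)},\dots,b^{(j)})\mapsto\int\psi_j\,d(\mathsf P_{b^{(1)}}\otimes\dots\otimes\mathsf P_{b^{(j)}})$ is bounded and continuous. The probability density $\nu_a$ tends weakly to $(\delta_a+\delta_{-a})/2$ as $\varrho\uparrow1$, and $\mathsf P_a=\mathsf P_{-a}$. By (12) and bounded convergence, the sum on the left of (13) tends to (8). The right side of (13) does not depend on $\varrho$, which completes the proof. ∎

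### C.3 Proof of Corollary 1

Part (a) is Theorem 4 with $m=\lceil1/\gamma\rceil$ and $\delta=1/K$.

For (b), take the same $m$ and set

$$(n,\gamma')=\begin{cases}(m-1,\ \gamma),&\text{if }m\gamma\ge1+1/m,\\(m,\ 1/m),&\text{otherwise.}\end{cases}$$

In both cases $\gamma'\le\gamma$, $n\gamma'\le1$ and $(n+1)\gamma'=\alpha(\gamma)-2>1$. Put

$$c=\frac{\epsilon}{n+2}<\gamma',\qquad d_0=\lfloor K^{\gamma'-c}\rfloor,\qquad M=10K^{\alpha(\gamma)-1-\epsilon}.$$

For large $K$ we have $L\le d_0/8$. Both $d_0^n/K$ and $M/(Kd_0^{n+1})$ are $O(K^{-c})$, so $\vartheta=o(1)$. Theorem 5 gives the claim about statistics.

It remains to check the instances. The following facts hold with probability $1-o(1)$ under either law.

- There are $(1/4+o(1))K$ groups, and their sizes $\omega$ sum to between $K/9$ and $K/2$. Hence there are at most $K$ components, each of weight at least $1/(KL^2)$, and at least $MK/10=K^{\alpha(\gamma)-\epsilon}$ samples.
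- Any two directions satisfy $|b^Tb'|\le1/2$, since each pair violates this with probability at most $2e^{-d_0/8}$. So we may take $R=\Delta=1$.
- Since $M\ge K$, every ordinary group has fewer than $3M/2$ samples, while the extra group, if present, has more.

Almost surely, each sample fits only its own regressor. Counting the samples fitted by each pair $\pm b$ therefore distinguishes $\mathbb P$ from $\mathbb Q$. ∎

### C.4 Proofs of the Lemmata

**Proof of Lemma 7.** The orthonormal polynomials for $\omega$ are $p_j=\sqrt{2j+1}\,\mathrm{Leg}_j\circ\ell$, where $\mathrm{Leg}_j$ is the Legendre polynomial and $\ell$ is the increasing affine map from $[L^{-2},1]$ onto $[-1,1]$. For complex $|\omega|\le L^{-2}$, the point $z=\ell(\omega)$ satisfies $|z+1|\le6/L^2$. For $j\le L$, Laplace's integral formula gives

$$|\mathrm{Leg}_j(z)|\le\big(|z|+|z^2-1|^{1/2}\big)^j\le(1+C/L)^L\le e^C.$$

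Thus $|p_j(0)|\le C\sqrt{2j+1}$, and Cauchy's estimate gives $|p_j'(0)|\le CL^2\sqrt{2j+1}$. Take $\kappa_0=\sum_{j\le L}p_j(0)p_j$ and $\kappa_1=\sum_{j\le L}p_j'(0)p_j$. ∎

**Proof of Lemma 8.** The variable $U=b_1^2+b_2^2$ has density $\beta(1-u)^{\beta-1}$ on $[0,1]$, where $\beta=d_0/2-1$. Our assumptions give $j\le L\le\beta/2$ and $2/\beta\le5/d_0$. For every integer $i\ge0$, with the convention $0^0=1$,

$$\mathbb E\Big(\frac{U^i}{1-U}\Big)^j=\frac{\beta\,(ij)!}{(\beta-j)(\beta-j+1)\cdots(\beta-j+ij)}\le2\Big(\frac{5iL}{d_0}\Big)^{ij}.$$

By (7), $|G_{2i}(b_1)|\le\mathbb E[U^i\mid b_1]$, and conditional expectation does not increase $L^j$ norms. The first sum therefore has norm at most

$$\sum_{i\le n}2d_0^{2i}(5iL/d_0)^i\le C_n(Ld_0)^n.$$

The second sum is at most $\mathbb E[U^{n+1}/(1-U)\mid b_1]$, whose norm is at most $2\big(5(n+1)L/d_0\big)^{n+1}$. ∎
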